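\documentclass{article}
\usepackage{times,booktabs,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Gini}{\mathrm{Gini}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}

\title{When Redundancy Is Unequal:\\ A Gini Law for Machine Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A teacher who cannot recognize equivalent representations spends witnesses on concepts that have already been taught. We ask how many distinct concepts such a teacher can still guarantee. The answer is governed by the Gini coefficient of the numbers of representations per concept. Suppose the witnesses suffice to teach all $n$ concepts. Then the Greedy protocol, run on a random order of the language, teaches at least $(1-\Gini)\,n/2$ concepts in expectation. Conversely, for every vector of multiplicities, no protocol that knows representations only through the witnesses seen so far can guarantee more than $(1-\Gini)\,n$. The constant $1/2$ is sharp at every value of the coefficient, and the lower bound extends to arbitrary witness lists and to infinite languages with a prior. We also prove that, for every finite set of allowed multiplicities, no such protocol has a better worst-case ratio than Greedy on a random order. When every concept has $m$ representations we compute this ratio exactly. It decreases from the classical $1-1/e$ of online matching at $m=1$ to $1/2$ as $m\to\infty$.
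\end{abstract}

\section{Introduction}

In machine teaching, a teacher selects a small set of labelled examples, a witness, from which a learner recovers a target concept. Concepts are written in some language, and a language usually has many representations of each concept. Deciding whether two of them are equivalent can be expensive or impossible.

For this reason Ferri, Garigliotti, H{\aa}vardstun, Hern\'andez-Orallo and Telle~\cite{ferri} proposed to teach the representations themselves. Their Greedy protocol scans the witnesses from small to large and gives each one to the earliest consistent representation that has none yet. It never tests equivalence, so it may spend most of its witnesses on synonyms. In their experiments it nevertheless teaches more distinct concepts than the Eager protocol of~\cite{telle}, though often fewer than an optimal teacher who knows the equivalence classes. They also show that placing copies next to each other in the order can erase its advantage over Eager.

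This leaves a basic question. \emph{What fraction of the optimal number of concepts can be taught without recognizing synonyms, and which property of the language determines it?}

A deterministic protocol can lose a factor $m$ when each concept has $m$ representations (Theorem~\ref{thm-det}). We therefore let teacher and learner share a random order of the language, and call the result Shuffled Greedy. The amount of redundancy then almost ceases to matter. What matters is how unequally the concepts share it. Fix the multiplicities of $n$ concepts, and consider the worst case over all instances in which an optimal teacher can teach all $n$. Theorems~\ref{thm-gini} and~\ref{thm-upper} show that the best expected number of concepts that can be guaranteed lies between
\[
\frac{1-\Gini}{2}\,n \qquad\text{and}\qquad (1-\Gini)\,n ,
\]
where $\Gini$ is the Gini coefficient of the multiplicities. Shuffled Greedy attains the lower bound without knowing them. The upper bound holds for all \emph{sequential} protocols, which know a representation only through its consistency with the witnesses scanned so far. Eager and Greedy are both sequential.

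The factor two does not hide a better protocol. By Theorem~\ref{thm-opt}, Shuffled Greedy meets every guarantee that is additive over the concepts and that some sequential protocol can meet. Ferri et al.\ suggest looking for better protocols between Eager and Greedy. For the worst-case fraction of concepts taught, a random order is the only improvement available.

Later work on Greedy concerns the largest witness needed to match everything. H{\aa}vardstun et al.~\cite{havardstun} proved the projection conjecture of~\cite{ferri}. Simon~\cite{simon} showed that a suitably chosen order makes Greedy optimal, and Simon and Telle~\cite{simontelle} compared greedy and optimal matchings of concept classes. These papers do not count distinct concepts in a redundant language.

The closest results are in online matching. Without redundancy, Shuffled Greedy is the Ranking algorithm of Karp, Vazirani and Vazirani~\cite{kvv}, whose ratio $1-1/e$ is optimal. Our problem is online matching in which the offline vertices fall into hidden classes and each class counts once. It differs from $b$-matching~\cite{albers}, where every copy counts, and from matching with concave returns~\cite{dj} or fairness between classes~\cite{hosseini}, where the classes are visible. With stochastic rewards~\cite{mp} or unknown budgets~\cite{udwani} something is hidden, but the algorithm still knows whom it is serving. We know of no earlier analysis of hidden classes.

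We borrow several tools. Splitting gains by a rank-dependent price, and the deletion argument behind it, come from Devanur, Jain and Kleinberg~\cite{djk}; see also~\cite{eden}. Our hard instances are weighted versions of the triangular instance of~\cite{kvv}. Devanur and Jain~\cite{dj} obtained both an algorithm and a matching hard instance from one system of differential equations. The new difficulties here are that a concept pays for all its representations but gains only once, and that one price curve must serve concepts of very different multiplicities.

Section~\ref{sec-defs} gives the definitions and Section~\ref{sec-comp} the main theorems. Section~\ref{sec-lang} evaluates them on several kinds of redundancy, summarized in Table~\ref{tab}. Section~\ref{sec-disc} discusses their scope.

\section{Teaching definitions}
\label{sec-defs}

We use the setting of~\cite{ferri}. A language is a finite or countable set $R$ of representations, each denoting a concept, that is, a subset of a domain $X$. We write $C$ for the set of concepts denoted and $R_c$ for the representations of $c$. A witness is a finite set of labelled examples, and $W$ is a finite ordered list of distinct witnesses, for instance all those up to some size. A representation is consistent with a witness if its concept is. An \emph{instance} is a language together with a witness list.

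A teacher mapping assigns distinct consistent witnesses to some of the representations. A concept is \emph{taught} if one of its representations receives a witness. A set $S\subseteq C$ is \emph{teachable} if some teacher mapping teaches all of $S$. The largest size $\nu$ of a teachable set is the number of concepts covered by Optimal-2 in~\cite{ferri}. We assume $\nu\ge1$.

Given an order on $R$, \emph{Greedy} scans $W$ and assigns each witness to the earliest consistent representation that is still unassigned. If there is none, the witness is dropped. \emph{Eager} considers only the earliest consistent representation, and drops the witness if that one is already assigned.

A \emph{prior} is a family of weights $\lambda_r>0$, $r\in R$, with finite sum. \emph{Shuffled Greedy} orders $R$ by sampling without replacement, with probabilities proportional to the weights~\cite{plackett}, and then runs Greedy. The learner shares the order and decodes a witness by running Greedy up to it. We write $Z$ for the number of concepts taught. The \emph{mass} of a concept is $m_c=\sum_{r\in R_c}\lambda_r$, and $m(S)=\sum_{c\in S}m_c$. For the \emph{uniform prior}, $R$ is finite and all weights are $1$. The order is then uniformly random and $m_c=|R_c|$ is the \emph{multiplicity} of $c$. Other priors express a preference for short representations. For example, $\lambda_r=8^{-|r|}$ is a prior on the language P3 of~\cite{telle}, which has seven instructions.

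A \emph{heaviest teachable set} is one that maximizes $m(S)$. It exists, since for each witness only the $|W|$ heaviest consistent concepts need be considered. It has $\nu$ elements, since masses are positive and the teachable sets form a transversal matroid.

For a set $S$ of concepts with masses $m_1\ge\dots\ge m_n$, the Gini coefficient is
\[
\Gini(S)=\frac{1}{2n\,m(S)}\sum_{i,j}|m_i-m_j| .
\]
It is $0$ for equal masses, and it does not change when all masses are scaled. From $2\min(x,y)=x+y-|x-y|$ we get
\begin{equation}
\label{eq-gamma}
\gamma(S):=\frac{1-\Gini(S)}{2}\,n=\frac{1}{2m(S)}\sum_{i,j}\min(m_i,m_j)=\sum_{j=1}^n \frac{j\,m_j}{m(S)}-\frac12 .
\end{equation}
The last sum is Massey's guesswork~\cite{massey}, the expected number of guesses needed to name a concept drawn from $S$ according to mass.

Finally, a \emph{sequential protocol} works on a finite language and scans $W$ in order. On reaching a witness it is told which representations are consistent with it. It then irrevocably assigns the witness to an unassigned consistent representation or drops it. It may use randomness and unlimited computation. It may know $W$, $C$ and all multiplicities in advance, but it has no further information on which representation denotes which concept. The instance is fixed before the protocol makes its random choices.

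\section{Formal comparisons}
\label{sec-comp}

We first record why randomness is needed. The argument is in the spirit of the consecutive copies in~\cite[Theorem 3]{ferri}.

\begin{theorem}
\label{thm-det}
For all $n,m\ge 1$ and every deterministic sequential protocol, there is an instance with $n$ concepts of multiplicity $m$ and $\nu=n$ on which the protocol teaches at most $\lceil n/m\rceil$ concepts. On this instance Eager teaches one concept, whatever the order.
\end{theorem}

\begin{proof}
Take the concepts $\{x_1,\dots,x_n,z_j\}$ and the witnesses $\{(x_i,1)\}$, for $1\le i,j\le n$. Every representation is consistent with every witness, so $\nu=n$ and Eager uses only the first witness. The protocol selects at most $n$ representations, and its selection does not depend on what they denote. We can therefore let them denote at most $\lceil n/m\rceil$ concepts.
\end{proof}

\subsection{What Shuffled Greedy guarantees}

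We generate the random order by giving each representation an independent \emph{rank} and sorting by increasing rank. There are two ways to do this.
\begin{itemize}
\item[(E)] For any prior, the rank of $r$ is exponential with rate $\lambda_r$. Put $Q_m(t)=e^{-mt}$.
\item[(U)] For the uniform prior, the ranks may instead be uniform on $[0,1]$. Put $Q_m(t)=(1-t)_+^m$, where $x_+=\max(x,0)$.
\end{itemize}
Almost surely the ranks are distinct and only finitely many lie below any bound. In both models, the smallest rank of a concept of mass $m$ has distribution function $F_m=1-Q_m$, and the densities of its ranks sum to at most $m$. Moreover $Q_m(t)$ is nonincreasing in $m$, and
\begin{equation}
\label{eq-hazard}
F_m'(t)\ge m\,Q_m(t)\quad\text{for almost all } t\ge0 .
\end{equation}

Let $\tau_w$ be the rank of the representation that receives $w$, with $\tau_w=\infty$ if $w$ is dropped. Let $\tau_w^{-c}$ be the same quantity when $R_c$ is deleted from the language. Let $\sigma_c$ be the maximum of $\tau_w^{-c}$ over the witnesses consistent with $c$, or $0$ if there are none. Note that $\sigma_c$ does not depend on the ranks in $R_c$.

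\begin{lemma}
\label{lem-del}
We have $\tau_w\le\sigma_c$ for every $w$ consistent with $c$. If some representation of $c$ has rank less than $\sigma_c$, then $c$ is taught.
\end{lemma}

\begin{proof}
Compare the full run with the run without $R_c$. By induction, every representation available in the second run is available in the first. Indeed, if the first run takes a representation that is available in the second, then it is the earliest consistent one there too, and the second run takes it. Hence $\tau_w\le\tau_w^{-c}$ for all $w$, which gives the first claim.

If $c$ is not taught, the two runs make the same assignments. All of $R_c$ is then available in the full run when the witness attaining $\sigma_c$ is scanned, so no rank in $R_c$ is less than $\sigma_c$.
\end{proof}

We aim at guarantees in which a concept of mass $m$ contributes an amount $h(m)$. Let $\cM$ be a finite set of positive masses, integers in model (U), and let $h:\cM\to\mathbb{R}$. Put $h(0)=0$ and $F_0=0$. Define $A$ on $[0,\infty)$ by $A(0)=0$ and
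\begin{equation}
\label{eq-ode}
A'(t)=\alpha(t):=\max_{m\in\cM\cup\{0\}} g_m(t),\qquad g_m(t):=h(m)+mA(t)-F_m(t).
\end{equation}
The right-hand side is Lipschitz in $t$ and $A$, so there is a unique solution, and $\alpha$ is locally Lipschitz. Also $\alpha\ge g_0=0$. We call $h$ \emph{admissible} if
\[
h(m)+mA(t)\le1\qquad\text{for all } m\in\cM,\ t\ge0 ,
\]
or equivalently if $g_m\le Q_m$ for all $m\in\cM$.

\begin{lemma}
\label{lem-price}
Let $S$ be a heaviest teachable set whose masses lie in $\cM$. In either model, if $h$ is admissible then $\E Z\ge\sum_{c\in S}h(m_c)$.
\end{lemma}

\begin{proof}
We first show that $\alpha$ is nonincreasing. For almost every $t$ we have $\alpha'(t)=g_m'(t)$, where $m$ attains the maximum in~\eqref{eq-ode}. If $m=0$ this derivative is $0$. Otherwise, by~\eqref{eq-hazard} and admissibility,
\[
g_m'(t)=m\alpha(t)-F_m'(t)\le m\bigl(g_m(t)-Q_m(t)\bigr)\le0 .
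\]

Fix distinct witnesses $\varphi(c)$, $c\in S$, with $\varphi(c)$ consistent with $c$. Give each witness a price function,
\[
p_w(t)=\min\{\alpha(t),Q_{m_c}(t)\}\ \text{ if } w=\varphi(c),\qquad p_w=0\ \text{ if } w\notin\varphi(S),
\]
with $p_w(\infty)=0$. These functions are nonnegative and nonincreasing. The \emph{payment} of a concept is the sum of $p_w(\tau_w)$ over the witnesses assigned to its representations. Define
\[
Y_c=\mathbf{1}[c\text{ is taught}]-(\text{payment of }c)+p_{\varphi(c)}(\tau_{\varphi(c)}),
\]
where the last term is omitted if $c\notin S$. Each nonzero price is subtracted once and added once, so $\sum_cY_c=Z$. As $\sum_c|Y_c|\le3|W|$, we may take expectations term by term.

Fix $c$, put $m=m_c$, and condition on all ranks outside $R_c$. This fixes $\sigma=\sigma_c$. By Lemma~\ref{lem-del}, $c$ is taught with probability at least $F_m(\sigma)$, and only representations of rank at most $\sigma$ contribute to its payment.

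Suppose $c\in S$. All prices are at most $\alpha$ and the densities of the ranks in $R_c$ sum to at most $m$. So the expected payment is at most $m\int_0^\sigma\alpha=mA(\sigma)$. If $\sigma<\infty$, then by Lemma~\ref{lem-del} the last term of $Y_c$ is at least $\min\{\alpha(\sigma),Q_m(\sigma)\}\ge g_m(\sigma)$. The conditional expectation of $Y_c$ is therefore at least
\[
F_m(\sigma)-mA(\sigma)+g_m(\sigma)=h(m).
\]
If $\sigma=\infty$, it is at least $1-m\sup_tA(t)\ge h(m)$, by admissibility.

Suppose $c\notin S$. If $c$ is consistent with $\varphi(c')$, then $m_{c'}\ge m$, since otherwise replacing $c'$ by $c$ would give a heavier teachable set. Thus $p_w\le Q_m$ for every $w$ consistent with $c$. By~\eqref{eq-hazard} the expected payment is at most $\int_0^\sigma mQ_m\le F_m(\sigma)$, so $\E Y_c\ge0$.

Summing over all concepts proves the lemma.
\end{proof}

We can now prove the Gini law. We take for $h$ the linearization of $\gamma$ at $S$. Admissibility then comes down to completing a square.

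\begin{theorem}
\label{thm-gini}
For every instance, every prior and every heaviest teachable set $S$, Shuffled Greedy satisfies
\[
\E Z\ \ge\ \frac{1-\Gini(S)}{2}\,\nu .
\]
\end{theorem}

\begin{proof}
Scale the prior so that $m(S)=1$, which does not change the distribution of the order. We use model (E), with $\cM$ the set of masses in $S$. Put
\[
N(x)=|\{c\in S:m_c>x\}|,\qquad H(m)=\sum_{c\in S}\min(m,m_c)=\int_0^mN(x)\,dx .
\]
By~\eqref{eq-gamma}, $\gamma:=\gamma(S)=\frac12\int_0^\infty N^2$. Let $h(m)=H(m)-\gamma m$. Then $\sum_{c\in S}h(m_c)=2\gamma-\gamma=\gamma$, so by Lemma~\ref{lem-price} it suffices to show that $h$ is admissible. Since $H\le1$, this follows if $A(u)\le\gamma$ for every $u\ge 0$.

Let $\mu(t)$ be the smallest index attaining the maximum in~\eqref{eq-ode}. This is a measurable function of $t$. Put $D(t)=\exp(-\int_0^t\mu)$. By~\eqref{eq-ode}, almost everywhere
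\begin{equation}
\label{eq-deriv}
\frac{d}{dt}\bigl[(A(t)-\gamma)D(t)\bigr]=\bigl(H(\mu(t))-F_{\mu(t)}(t)\bigr)D(t).
\end{equation}
For any $m\ge0$, write $\mu_m(s)=\min(m,\mu(s))$. Then
\begin{align}
F_m(t)=1-e^{-mt}&\ge 1-e^{-\int_0^t\mu_m}=\int_0^t\mu_m(s)\,e^{-\int_0^s\mu_m}\,ds\nonumber\\
&\ge\int_0^t\min(m,\mu(s))\,D(s)\,ds . \label{eq-min}
\end{align}

Fix $u$ and define $\widetilde N(x)=\int_0^u\mathbf{1}[\mu(t)>x]\,D(t)\,dt$. Exchanging integrals gives
\[
\int_0^uH(\mu(t))D(t)\,dt=\int_0^\infty N\widetilde N .
\]
Inequality~\eqref{eq-min} with $m=\mu(t)$ gives
\[
\int_0^uF_{\mu(t)}(t)D(t)\,dt\ge\frac12\int_0^u\!\!\int_0^u\min(\mu(s),\mu(t))D(s)D(t)\,ds\,dt=\frac12\int_0^\infty\widetilde N^2 .
\]
Integrating~\eqref{eq-deriv} from $0$ to $u$, we conclude that
\[
(A(u)-\gamma)D(u)\le-\gamma+\int_0^\infty N\widetilde N-\frac12\int_0^\infty\widetilde N^2=-\frac12\int_0^\infty(N-\widetilde N)^2\le0 .\qedhere
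\]
\end{proof}

Greedy treats a prefix of $W$ in the same way whatever follows it. So Theorem~\ref{thm-gini} holds for every bound on the witness size, with $S$ and $\nu$ computed from the witnesses within that bound.

\subsection{What no sequential protocol can guarantee}

Let $m_1,\dots,m_n$ be positive integers, in any order. Their \emph{staircase} has the threshold concepts $c_j=\{x_1,\dots,x_j\}$ and the witnesses $w_i=\{(x_i,1)\}$, listed as $w_1,\dots,w_n$. Thus $w_i$ is consistent with $c_j$ exactly when $i\le j$, and $\nu=n$. The language is a fixed set of $\sum_jm_j$ representations, partitioned uniformly at random into sets $R_{c_j}$ of sizes $m_j$. Probabilities on a staircase include this random choice. By averaging, a bound on the expected number of concepts taught then holds for each protocol on some fixed partition. Put
\[
M_j=m_j+\dots+m_n,\qquad t_j=\frac1{M_1}+\dots+\frac1{M_j}.
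\]
From now on $F_m(t)=1-(1-t)_+^m$ for $m\ge1$, as in model (U).

\begin{lemma}
\label{lem-stair}
On a staircase, any sequential protocol teaches $c_j$ with probability at most $m_jt_j$. For $j<n$ this probability is also at most $F_{m_j}(t_jM_j/M_{j+1})$.
\end{lemma}

\begin{proof}
Exactly $M_j$ representations are consistent with $w_j$. Let $U_j$ be the number of them that are assigned after $w_j$ has been handled. Condition on the protocol's random choices and on everything it has seen so far. Then $R_{c_j}$ is a uniformly random $m_j$-subset of these $M_j$ representations, and its complement is the set consistent with $w_{j+1}$. Hence
\[
\E[U_{j+1}/M_{j+1}]\le\E[U_j/M_j]+1/M_{j+1},
\]
and so $\E[U_j/M_j]\le t_j$.

No witness after $w_j$ is consistent with $c_j$. So $c_j$ is taught exactly when $R_{c_j}$ contains one of the $U_j$ assigned representations. A union bound gives the first claim. The conditional probability that it contains none is
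\[
\prod_{i=0}^{m_j-1}\Bigl(1-\frac{U_j}{M_j-i}\Bigr)_+\ \ge\ \Bigl(1-\frac{U_j}{M_{j+1}}\Bigr)_+^{m_j}.
\]
The right-hand side is convex and nonincreasing in $U_j$, so Jensen's inequality gives the second claim.
\end{proof}

The next theorem shows that the Gini law is correct within a factor two for every vector of multiplicities, and that no larger function of the Gini coefficient can replace it.

\begin{theorem}
\label{thm-upper}
(a) Any $n$ positive integers can be ordered so that, on their staircase, every sequential protocol teaches at most $(1-\Gini(C))\,n$ concepts in expectation.

(b) For every $\kappa\in[0,1)$ there are staircases with $n\to\infty$ and $\Gini(C)\to\kappa$ on which every sequential protocol teaches at most $\bigl(\frac{1-\kappa}{2}+o(1)\bigr)n$ concepts in expectation.
\end{theorem}

\begin{proof}
(a) Sort the integers as $m_1\ge\dots\ge m_n$ and put $q_j=m_j/\sum_im_i$. For $1\le k\le n$ consider the staircase of $m_{k+1},\dots,m_n,m_1,\dots,m_k$. Each of its first $n-k$ witnesses is consistent with at least $m_1+\dots+m_k$ representations. Apply the first bound of Lemma~\ref{lem-stair} to the first $n-k$ concepts and count the last $k$ in full. The expected number taught is at most
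\[
V_k=k+\frac{\sum_j(j-k)_+\,q_j}{q_1+\dots+q_k}.
\]
Let $V=\min_kV_k$, so that $1\le V\le V_n=n$. Write $V=K+\theta$ with $K$ an integer and $0\le\theta<1$. The inequality $V\le V_k$ says that
\[
\sum_jq_j\bigl((j-k)_+-(V-k)\mathbf{1}[j\le k]\bigr)\ge0 .
\]
Sum this over $k=1,\dots,K$. The coefficient of $q_j$ becomes
\begin{align*}
Kj-\frac{K(K+1)}2-\theta\,(K+1-j)_+&\le Vj-\frac{(K+1)(K+2\theta)}{2}\\
&\le Vj-\frac{V(V+1)}2 ,
\end{align*}
where the last step uses $(K+1)(K+2\theta)=V(V+1)+\theta-\theta^2$. Hence $V\le2\sum_jjq_j-1$, which equals $(1-\Gini(C))\,n$ by~\eqref{eq-gamma}.

(b) Take $m_1=\dots=m_{n-1}=n$ and $m_n=\lceil n^2\kappa/(1-\kappa)+n^{3/2}\rceil$. Then $n^2/M_1\to1-\kappa$ and $\Gini(C)=(n-1)(m_n-n)/(nM_1)\to\kappa$. For $j<n$ we have $M_j/M_{j+1}\le1+n^{-1/2}$ and
\[
nt_j=\sum_{i\le j}\frac n{M_i}\le\sum_{i\le j}\ln\frac{M_i}{M_{i+1}}=\ln\frac{M_1}{M_{j+1}} .
\]
The distribution functions $x\mapsto F_n((1+n^{-1/2})x/n)$ converge to $1-e^{-x}$ uniformly on $[0,\infty)$. By Lemma~\ref{lem-stair}, $c_j$ is therefore taught with probability at most $1-M_{j+1}/M_1+o(1)=jn/M_1+o(1)$, uniformly in $j<n$. Summing gives $n^3/(2M_1)+o(n)$, as required.
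\end{proof}

\subsection{Shuffled Greedy is optimal}

Equation~\eqref{eq-ode} loses nothing. When it fails to produce valid prices, its solution describes a staircase that defeats every sequential protocol.

\begin{theorem}
\label{thm-opt}
Let $\cM$ be a finite set of positive integers, let $h:\cM\to\mathbb{R}$, and let $A$ solve~\eqref{eq-ode} in model (U). Put $\delta=\max_{m\in\cM}\,(h(m)+mA(1)-1)$.

(a) If $\delta\le0$, then Shuffled Greedy with the uniform prior has $\E Z\ge\sum_{c\in S}h(m_c)$ on every instance with multiplicities in $\cM$, where $S$ is a heaviest teachable set.

(b) If $\delta>0$, then there are $\varepsilon>0$ and arbitrarily large staircases with multiplicities in $\cM$ on which every sequential protocol teaches at most $\sum_{c\in C}h(m_c)-\varepsilon|C|$ concepts in expectation.
\end{theorem}

\begin{proof}
(a) Since $A$ is nondecreasing, $h(m)+mA(t)\le1$ for $t\le1$. For $t\ge1$ and $m\in\cM$ we have $F_m(t)=1$, so the constant $A(1)$ solves the differential equation on $[1,\infty)$. By uniqueness $h$ is admissible, and Lemma~\ref{lem-price} applies.

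(b) Let $m^*$ attain $\delta$, let $b=\max\cM$, and let $k$ be a large integer. Constants in $O(\cdot)$ depend only on $\cM$ and $h$. We build the staircase backwards. Put $B_0=km^*$ and $s_0=1$. As long as $s_{j-1}\ge0$, let $a_j\in\cM\cup\{0\}$ attain the maximum in~\eqref{eq-ode} at $s_{j-1}$, and put
\[
B_j=B_{j-1}+a_j,\qquad s_j=s_{j-1}-1/B_j .
\]
Since $B_j\le B_0+jb$ and the harmonic series diverges, there is a last index $J$ with $s_J\ge0$. It satisfies $s_J<1/B_J$ and $\sum_{j=0}^J1/B_j\le2$.

The function $\alpha$ is Lipschitz on $[0,1]$. So for $1\le j\le J$,
\begin{align*}
B_{j-1}A(s_{j-1})-B_jA(s_j)&=B_j\int_{s_j}^{s_{j-1}}\alpha-a_jA(s_{j-1})\\
&=\alpha(s_{j-1})-a_jA(s_{j-1})+O(1/B_j)\\
&=h(a_j)-F_{a_j}(s_{j-1})+O(1/B_j).
\end{align*}
Summing over $j$ and using $B_JA(s_J)=O(1)$ gives
\begin{equation}
\label{eq-tele}
\sum_{j=1}^JF_{a_j}(s_{j-1})=\sum_{j=1}^Jh(a_j)-km^*A(1)+O(1).
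\end{equation}

Take the staircase of $a_J,a_{J-1},\dots,a_1$, with zeros omitted, followed by $k$ copies of $m^*$. Suppose that $a_j\ne0$ lands in position $i$. Then $M_i=B_j$, $M_{i+1}=B_{j-1}$, and $t_i\le\sum_{l=j}^J1/B_l\le s_{j-1}$. By Lemma~\ref{lem-stair} this concept is taught with probability at most
\[
F_{a_j}(s_{j-1}B_j/B_{j-1})\le F_{a_j}(s_{j-1})+b^2/B_{j-1}.
\]
Count the last $k$ concepts in full and use~\eqref{eq-tele}. The expected number of concepts taught is at most
\[
k+\sum_{j=1}^Jh(a_j)-km^*A(1)+O(1)=\sum_{c\in C}h(m_c)-k\delta+O(1).
\]
Finally, $k\le|C|\le B_J\le B_0\exp\bigl(\sum_{j=1}^Ja_j/B_{j-1}\bigr)\le kbe^{2b}$. So $\varepsilon=\delta/(2be^{2b})$ works for all large $k$.
\end{proof}

Define the \emph{ratio} of a protocol for $\cM$ as the infimum, over all instances with multiplicities in $\cM$, of the expected number of concepts taught divided by $\nu$. Taking $h$ constant in Theorem~\ref{thm-opt} shows that Shuffled Greedy with the uniform prior has the largest ratio of any sequential protocol. This holds for every finite $\cM$ at once, even against protocols designed for a particular $\cM$.

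\section{Kinds of redundancy}
\label{sec-lang}

We now evaluate these results on three families of multiplicities, always with the uniform prior.

\subsection{Equal multiplicities}

\begin{theorem}
\label{thm-even}
If every concept has exactly $m$ representations, then the ratio of Shuffled Greedy is
\[
\rho_m=1-\int_0^me^{-x}\Bigl(1-\frac xm\Bigr)^m dx ,
\]
and no sequential protocol has a larger ratio. The sequence $\rho_m$ decreases from $1-1/e$ to $1/2$.
\end{theorem}

\begin{proof}
Integration by parts gives $\rho_m=\int_0^1F_m'(y)e^{-my}\,dy$. Let $\cM=\{m\}$ and $h(m)=\rho\ge\rho_m$. On $[0,1]$ the function
\[
f(t)=(\rho-\rho_m)e^{mt}+\int_t^1F_m'(y)\,e^{-m(y-t)}\,dy
\]
is nonnegative, with $f(0)=\rho$ and $f'=mf-F_m'$. Hence $f(t)=\rho+m\int_0^tf-F_m(t)$, so $A(t)=\int_0^tf$ solves~\eqref{eq-ode} on $[0,1]$. It follows that $\delta=f(1)=(\rho-\rho_m)e^m$. Apply Theorem~\ref{thm-opt}(a) for $\rho=\rho_m$ and Theorem~\ref{thm-opt}(b) for $\rho>\rho_m$. The last claim holds because $(1-x/m)_+^m$ increases to $e^{-x}$.
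\end{proof}

The case $m=1$ is the theorem of~\cite{kvv}. A protocol that is told the equivalence classes can keep one representation of each concept and attain $1-1/e$. With equal multiplicities, withholding this information lowers the ratio by a factor less than $2(1-1/e)<1.27$, however large $m$ is.

\subsection{Bounded imbalance}

Suppose the multiplicities lie in $\{a,\dots,b\}$. Put $\Delta=b/a$ and $\eta=1/(1+\sqrt\Delta)$. For a set $S$ of $n$ concepts let $N(x)$ count those of multiplicity greater than $x$, so that $1-\Gini(S)=\int N^2/(n\int N)$. We have $N=n$ on $[0,a)$ and $N=0$ on $[b,\infty)$. Therefore
\[
\int_0^\infty(N^2-2\eta nN)\ge n^2\bigl(a(1-2\eta)-(b-a)\eta^2\bigr)=0 ,
\]
that is, $1-\Gini(S)\ge2\eta$. Equality is approached when a fraction $\eta$ of the concepts have multiplicity $b$ and the others have multiplicity $a$. By Theorems~\ref{thm-gini} and~\ref{thm-upper}(a), the optimal ratio lies between $\eta$ and $2\eta$.

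Without a bound on the imbalance, a single concept can do great harm. Give one concept $n^2$ representations and each of the other $n-1$ concepts just one. The guesswork in~\eqref{eq-gamma} is then at most $3/2$, so no sequential protocol can guarantee more than two concepts. Yet the Redundancy measure of~\cite{ferri}, which is $1-\frac1n\sum_c1/m_c$, is below $1/n$. In Theorem~\ref{thm-even} the same measure tends to $1$ while the ratio stays above $1/2$.

\subsection{Power laws}

Suppose the $j$-th most frequent of $n$ concepts has $\lceil(n/j)^\beta\rceil$ representations, for a fixed $\beta\ge0$, and that $\nu=n$. By~\eqref{eq-gamma} and Theorems~\ref{thm-gini} and~\ref{thm-upper}(a), the number of concepts that can be guaranteed has order
\[
\sum_{j\le n}j^{1-\beta}\Big/\sum_{j\le n}j^{-\beta}.
\]
A constant fraction of the concepts can thus be guaranteed exactly when $\beta<1$, and an unbounded number exactly when $\beta\le2$.

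\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Multiplicities & Concepts guaranteed, as $\nu=n\to\infty$\\
\midrule
all equal to $1$ \cite{kvv} & $(1-e^{-1})\,n\approx0.632\,n$\\
all equal to $2$ & $\frac12(1+e^{-2})\,n\approx0.568\,n$\\
all equal to $3$ & $\frac19(5-2e^{-3})\,n\approx0.544\,n$\\
all equal to $m$ & $\rho_m n>n/2$\\
within a factor $\Delta$ & between $n/(1+\sqrt\Delta)$ and $2n/(1+\sqrt\Delta)$\\
\midrule
power law, $\beta<1$ & $\Theta(n)$\\
power law, $\beta=1$ & $\Theta(n/\log n)$\\
power law, $1<\beta<2$ & $\Theta(n^{2-\beta})$\\
power law, $\beta=2$ & $\Theta(\log n)$\\
power law, $\beta>2$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\caption{Best worst-case expected number of concepts taught by a sequential protocol. Shuffled Greedy attains every lower bound.}
\label{tab}
\end{table}

\section{Discussion}
\label{sec-disc}

The experiments of~\cite{ferri} point to the spread of redundant representations in the order, more than their amount, as what governs Greedy. Spread can be obtained for free, since shuffling needs no knowledge of equivalence. Our results identify the obstacle that remains after shuffling, which is the inequality of the multiplicities. Duplicating every representation leaves the Gini guarantee unchanged, while adding many synonyms of one concept can destroy it.

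These results have limits. The lower bounds concern a random order, which may favor short representations but is not the deterministic size order used in~\cite{ferri}. Theorem~\ref{thm-det} shows that no deterministic order has such a guarantee. The upper bounds are worst-case over concepts and witness lists with given multiplicities, so a particular language such as DNF or P3 may do much better with its natural witnesses. They also leave out protocols that read the syntax of a representation or test it on later witnesses. A natural next question is how many such tests are needed to overcome a Gini coefficient close to one.

\end{document}
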